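# How Much Can a Gaussian Markov Prior Save over Random Search in High-Dimensional Discrete Problems?

Claude

*Autonomous unpublished manuscript*

Dice and Slice Simulation Optimization (DASSO) replaces one high-dimensional Gaussian Markov random field prior by a sum of small ones, because the large posterior is too costly to compute. We ask what the large prior would deliver if computation were free. For an objective drawn from that prior on $\{1,\dots,L\}^d$, we study the factor by which the best adaptive policy reduces the budget that random search needs to find the optimum. When the couplings are individually weak, a single explicit number $\kappa$ governs this factor. The factor stays above one although all correlations vanish. It is asymptotically at most the root $g>1$ of $g\log g-g+1=\kappa/2$, and it equals $(1+o(1))\kappa/(2\log\kappa)$ when $\kappa\to\infty$. With equal couplings and 25 levels per variable, no policy saves a factor of more than 3.3 as $d\to\infty$. For binary variables we treat every admissible parameter vector. The largest possible saving is $d^{1/2+o(1)}$, and its exponent oscillates as the number of coupled variables changes.

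Keywords: simulation; high-dimensional discrete optimization; Gaussian Markov random fields; Bayesian optimization; average-case complexity

## 1. Introduction

In discrete simulation optimization (DSO), a prior on the objective lets a replication at one solution carry information about others. The Gaussian Markov Improvement Algorithm (GMIA) of Salemi et al. (2019) uses a nearest-neighbor Gaussian Markov random field (GMRF) for this purpose. Later work has extended its reach by faster linear algebra and by projection (Semelhago et al. 2021, Li and Song 2024).

The DASSO algorithm of Avci et al. (2026) divides the variables into groups, or dice, and gives each die its own GMRF. The stated motive is the cost of posterior and acquisition calculations on the full lattice. This suggests that a single large die would be worth having if one could afford it. We ask whether that is so: with unlimited computation and a correct prior, how many replications does it take to find the optimum of a high-dimensional die?

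Two effects compete. The couplings along the $d$ coordinates must sum to less than $1/2$, so equal couplings give correlations of order $1/d$. On the other hand, the optimum stands about $\sqrt{2d\log L}$ standard deviations from the mean and has order $d$ neighbors. These effects turn out to balance.

Our contributions are as follows. We bound the success probability of every adaptive policy under weak couplings, allowing simulation noise and unequal parameters. We show that a simple screening procedure attains this bound, including its constant, whenever the bound on the saving diverges. On the binary lattice we determine the saving within a logarithmic factor for all parameters, and determine its exact order for families with $d^\beta$ coupled variables. The main step is to show that no policy can steer its replications toward the neighborhoods of promising solutions.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the results, Section 5 evaluates them, and Section 6 concludes. The proofs are collected in the e-companion.

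## 2. Literature Review

The closest result we know is due to Hajek (1987). For a stationary Gaussian sequence with correlations $a^{|i-j|}$, he shows that roughly $pn\log(1/a)/\log\log n$ sequential observations are necessary and sufficient to locate the largest of $n$ terms with probability $p$. That sequence is the stationary form of a one-dimensional die. We are not aware of a corresponding result in growing dimension.

Average-case optimization is discussed more broadly by Wasilkowski (1992), and for Brownian motion by Calvin (1997) and Grill et al. (2018). Scarlett et al. (2017) give worst-case lower bounds for smooth kernels in fixed dimension. Addario-Berry and Maillard (2018) locate an exponential hardness threshold for tree-indexed Gaussian fields. Chiarini et al. (2015) show that the maximum of the lattice free field in dimension three or more behaves like that of independent variables. These results do not resolve the constant and logarithmic factors studied here.

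Our procedure follows the screen-then-confirm idea of Dorfman (1943). In sparse recovery, repeatedly concentrating measurements on surviving candidates removes a logarithmic factor from the cost (Haupt et al. 2011, Malloy and Nowak 2014). We show that the corresponding factor cannot be removed under a weakly coupled GMRF.

The proofs borrow three standard tools: path expansions of covariances (Malioutov et al. 2006), Fourier bounds for high-dimensional random walk (Madras and Slade 1993), and the relation between relative entropy and quadratic variation (Duncan 1970).

## 3. Search under a GMRF Prior

### 3.1. The Prior

Let $\mathcal X=\{1,\dots,L\}^d$ with $L\ge2$, and let $n=L^d$. Following Section EC.5.1 of Avci et al. (2026), take $\theta_l\ge0$ with $\sum_{l=1}^d\theta_l<1/2$. Set $W_{xy}=\theta_l$ if $x-y=\pm e_l$, and $W_{xy}=0$ otherwise. The objective $\mathbb Y$ is Gaussian with constant mean $\beta_0$ and precision matrix $\theta_0(I-W)$. Minimizing it is the same as maximizing

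$$\varphi=\sqrt{\theta_0}\,(\beta_0-\mathbb Y)\sim \mathrm N(0,\Sigma),\qquad \Sigma=(I-W)^{-1}.$$

Let $x^*$ be the maximizer. A replication at $y$ returns $\varphi_y$ plus independent $\mathrm N(0,\sigma^2)$ noise, where $\sigma\ge0$ is fixed.

### 3.2. The Saving

A policy knows all parameters, chooses replications adaptively, may randomize, and finally recommends a solution. For fixed $p\in(0,1)$, let $T^*(p)$ be the smallest budget with which some policy recommends $x^*$ with probability at least $p$. Random search without replacement needs about $pn$ replications just to visit $x^*$ with that probability. We therefore define the *saving*

$$\Gamma(p)=pn/T^*(p).$$

Write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. Put

$$q=\sum_l\theta_l^2,\qquad v=2(1-1/L)\,q,\qquad \kappa=\frac{2v\log n}{1+\sigma^2},\qquad \eta=\theta_{\max}^2\log n,$$

where $\theta_{\max}=\max_{1\le l\le d}\theta_l$. Note that $v$ is the average of $\sum_yW_{xy}^2$ over $x$.

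### 3.3. Intermezzo

The following heuristic explains $\kappa$. The optimum raises the mean of a neighbor in direction $l$ by about $\theta_l\sqrt{2\log n}$. If a fraction $a$ of all solutions is simulated, a standardized weighted sum over the neighbors of $x^*$ is shifted by about $\sqrt{a\kappa}$.

One might hope that $a$ of order $1/\kappa$ suffices: discard most solutions after a weak screen, then gather more evidence about the survivors. The difficulty is that the survivors are spread so evenly that nearly every solution has the same share of them as neighbors. The screen must therefore continue everywhere until the survivors are few enough to simulate directly. This requires $a\kappa\approx2\log\kappa$.

## 4. The Saving over Random Search

### 4.1. A Bound for Every Policy

Limits are taken along a sequence of models with $n\to\infty$.

**ASSUMPTION 1.** *We have $\liminf\kappa>0$. In addition, either $\eta\kappa\to0$, or $L=2$ and $\eta\log(2+\kappa)\to0$.*

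For equal couplings $\theta_l=s/(2d)$, with $s<1$ bounded away from zero, Assumption 1 holds whenever $\log L=o(\sqrt d)$. In that case

$$\kappa=\frac{s^2(1-1/L)\log L}{1+\sigma^2}.\tag{1}$$

Let $f(t)=t\log t-t+1$, and let $g(\kappa)>1$ solve $f(g)=\kappa/2$.

**THEOREM 1.** *Under Assumption 1, every policy with budget $T$ recommends $x^*$ with probability at most $g(\kappa)\,T/n+o(1)$.*

### 4.2. A Screening Algorithm

Algorithm 1 inverts no precision matrix. Its inputs are a region $H\subseteq\mathcal X$, a density $a$ and a threshold $z$.

**Algorithm 1** Neighbor screening

1. Form $D_0$ by including each $y\in H$ independently with probability $a$. Obtain one output $O_y$ at each $y\in D_0$.
2. For $x\in H\setminus D_0$, let $Z_x$ be $\sum_{y\in D_0}W_{xy}O_y$ divided by its standard deviation given $D_0$. Set $Z_x=0$ if all weights vanish.
3. Obtain one output at each such $x$ with $Z_x\ge z$.
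4. Keep the simulated solutions whose output is at least $\frac12\sqrt{\log n}$. Give each $\lceil\log^4n\rceil$ new replications and recommend the largest average.

**THEOREM 2.** *Suppose Assumption 1 holds.*

*(a) If $\kappa$ has a finite limit, fix $a\in(0,1)$ and $z\in\mathbb R$, and take $H=\mathcal X$. Algorithm 1 uses $(a+(1-a)\bar\Phi(z)+o_P(1))\,n$ replications and succeeds with probability at least $a+(1-a)\bar\Phi(z-\sqrt{a\kappa})-o(1)$.*

*(b) If $\kappa\to\infty$, then $T^*(p)\le(2+o(1))\,pn\log\kappa/\kappa$.*

In part (a) the success probability strictly exceeds the fraction simulated. Also, $g(\kappa)\sim\kappa/(2\log\kappa)$ as $\kappa\to\infty$. Passing to subsequences, the two theorems give our main conclusion.

**COROLLARY 1.** *Under Assumption 1, $\liminf\Gamma(p)>1$ and $\Gamma(p)\le(1+o(1))g(\kappa)$. If $\kappa\to\infty$, then*

$$T^*(p)\sim 2pn\,\frac{\log\kappa}{\kappa}.$$

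For equal couplings and fixed $L$, every policy must therefore spend a constant multiple of $L^d$ replications. If also $L\to\infty$ with $\log L=o(\sqrt d)$, the optimal saving is asymptotic to $s^2\log L/(2(1+\sigma^2)\log\log L)$.

### 4.3. Arbitrary Parameters on the Binary Lattice

Fitted parameters need not be individually small. For $L=2$ we can drop Assumption 1. Identify $\mathcal X$ with $\mathbb Z_2^d$. The field is then stationary, with correlation function $r(z)=\Sigma_{0z}/\Sigma_{00}$. Define

$$\Psi(t)=\sum_z\min\{1,\;t\,r(z)^2\}.$$

**THEOREM 3.** *Let $L=2$. There are positive constants $c,C,d_0$, depending only on $p$ and $\sigma$, such that for all $d\ge d_0$ and all admissible $\theta$,*

$$c\,\Psi\!\left(\frac d{\log(e\Psi(d))}\right)\le\Gamma(p)\le C\,\Psi(d)\le2C\sqrt d.$$

The two bounds in terms of $\Psi$ differ by at most a factor of order $\log(e\Psi(d))$. The next result shows that this factor is sometimes present in the saving and sometimes absent.

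**THEOREM 4.** *Let $L=2$, and fix $s\in(0,1/2)$ and $\beta\in(0,1)$. Put $k=\lfloor d^\beta\rfloor$, $\theta_l=s/k$ for $l\le k$, and $\theta_l=0$ for $l>k$. For each integer $m\ge1$,*

$$\Gamma(p)\asymp\begin{cases}\dfrac{d}{k^m\log d},&\dfrac1{2m}<\beta<\dfrac1{2m-1},\\[2ex] k^m,&\dfrac1{2m+1}\le\beta<\dfrac1{2m}.\end{cases}$$

*If $\beta=1/(2m)$, then $c\sqrt d/\log d\le\Gamma(p)\le C\sqrt d$.*

Thus $\Gamma(p)=d^{\,1/2-\operatorname{dist}(1/2,\,\beta\mathbb Z)+o(1)}$. At $\beta=\frac12,\frac13,\frac14,\frac15,\frac16$ the exponents are $\frac12,\frac13,\frac12,\frac25,\frac12$. A peak occurs when one replication at some integer distance from the optimum is just able to detect it.

## 5. Numerical Illustration

Table 1 evaluates Theorems 1 and 2(a) for the three lattice widths used by Avci et al. (2026). It takes the equal-coupling case with the largest $\kappa$, namely $s\to1$ and $\sigma=0$, and uses $a=0.18$. The entries bound limits as $d\to\infty$. They are not simulation estimates or guarantees at a particular $d$.

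**Table 1** Limiting bounds on the saving at $p=1/2$, rounded outward.

| $L$ | $\kappa$ | Achieved by Algorithm 1 | Bound for every policy |
|---|---|---|---|
| 5 | 1.29 | 1.3 | 2.4 |
| 11 | 2.18 | 1.5 | 2.9 |
| 25 | 3.09 | 1.6 | 3.3 |

The upper bounds with $\sigma=0$ also apply to locating the minimizer of a single die inside DASSO's additive prior. A replication involves one value of that die, and the other components act as independent randomization.

## 6. Conclusion

A high-dimensional GMRF is limited statistically as well as computationally. With equal couplings and fixed width it saves only a constant factor over random search. On the binary lattice no choice of parameters saves more than order $\sqrt d$ out of $2^d$ solutions. Small dice would therefore be needed even with free computation.

These statements concern objectives drawn from the prior, and a particular objective may be much easier. For bounded $\kappa$ we have bracketed the optimal constant but not determined it. Strong couplings with $L>2$ remain open, as does the question of whether GMIA's own sampling rule attains the optimal saving.

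# Electronic Companion

## EC.1. Useful Lemmas

Positive constants $c,C$ may change between lines and may depend on the quantities held fixed in the relevant theorem. Dependence on an auxiliary $\varepsilon$ is shown by a subscript.

Let $h=W\varphi$ and $K=\operatorname{Cov}(h)=\sum_{t\ge2}W^t$, so that $\Sigma=I+W+K$ and $W\Sigma=W+K$. Given all other values $\varphi_{-x}$, we have $\varphi_x\sim\mathrm N(h_x,1)$. Write $M=\max_x\varphi_x$ and $M_x=\max_{y\ne x}\varphi_y$. All noise variables are drawn in advance, independently of $\varphi$.

When bounding arbitrary policies, we count the recommendation as one more replication, which affects none of the estimates. Success then implies $x^*\in D$, where $D$ is the set of simulated solutions.

**LEMMA EC.1 (Normal Comparison; Leadbetter et al. 1983, Theorem 4.2.1).** *If $\xi_i$ are jointly Gaussian standard normal variables with correlations $|\rho_{ij}|\le1/2$, then for any real $u_i$,*

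$$\Big|\mathrm P(\xi_i\le u_i\ \forall i)-\prod_i\Phi(u_i)\Big|\le C\sum_{i<j}|\rho_{ij}|\exp\Big(-\frac{u_i^2+u_j^2}{2(1+|\rho_{ij}|)}\Big).$$

**LEMMA EC.2 (Posterior Means).** *Fix a policy with replications at $y_1,\dots,y_T$, and follow these by an exact observation of every solution. The posterior means extend to continuous martingales $m_t(x)$ such that, on the interval $[i-1,i]$,*

$$dm_t(x)=F_i(x)\sqrt{\omega_i}\,dB_t .$$

*Here $B$ is a Brownian motion, and $y_i,F_i,\omega_i$ are known at time $i-1$. Moreover:*

*(a) $0\le F_i(x)\le\Sigma_{xy}/\Sigma_{yy}\le\Sigma_{xy}$ for $y=y_i$.*

*(b) $\omega_i\le\Sigma_{yy}^2/(\Sigma_{yy}+\sigma^2)$ for $y=y_i$ and $i\le T$. Also, $\Omega_y:=\sum_{i\le T:\,y_i=y}\omega_i\le\Sigma_{yy}$.*

*(c) $m_\infty=\varphi$ and $\langle m(x),m(x')\rangle_\infty=\Sigma_{xx'}$. At any stopping time $\zeta$, the conditional law of $\varphi_x$ is $\mathrm N(m_\zeta(x),\Sigma_{xx}-\langle m(x)\rangle_\zeta)$.*

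*Proof.* Let $\Sigma'$ be the posterior covariance before step $i$, and let $y=y_i$. The posterior precision is $I-W$ plus a nonnegative diagonal matrix, with exactly observed solutions deleted. Hence $\Sigma'_{xy}$ is a sum over paths from $x$ to $y$, with edge weights $W$ and vertex factors in $[0,1]$.

Splitting each path at its first visit to $y$ gives $\Sigma'_{xy}=F_i(x)\Sigma'_{yy}$. Raising all vertex factors to one increases $F_i(x)$ to $\Sigma_{xy}/\Sigma_{yy}$. This proves (a).

Put $\omega_i=(\Sigma'_{yy})^2/(\Sigma'_{yy}+\sigma^2)$, with $\sigma=0$ for exact observations and $0/0=0$. The Gaussian update adds $F_i\sqrt{\omega_i}\,\xi_i$ to the mean and subtracts $\omega_iF_iF_i^\top$ from the covariance. The innovations $\xi_i$ are independent standard normals, where a fresh normal is used if $\omega_i=0$. Interpolating them by independent Brownian bridges gives $B$.

Since $F_i(y)=1$, the variance at $y$ drops by $\omega_i$, and (b) follows. The covariance updates telescope to $\Sigma$, giving the first claims in (c). The last follows by optional stopping of $\exp(\mathrm i\alpha m_t(x)+\alpha^2\langle m(x)\rangle_t/2)$ for real $\alpha$. □

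**LEMMA EC.3 (Final Selection).** *Suppose $\Sigma_{xx}\le2$ for all $x$ and $\mathrm P(M\ge\sqrt{\log n})\to1$. With probability tending to one, Step 4 uses at most $n^{1-c}$ replications, and recommends $x^*$ if $x^*$ has been simulated.*

*Proof.* The expected number of solutions in $\mathcal X$ whose first output would reach $\frac12\sqrt{\log n}$ is at most $n^{1-1/(8(2+\sigma^2))}$. Markov's inequality bounds the cost. The noise at $x^*$ is $\mathrm N(0,\sigma^2)$, so its first output reaches this level with probability tending to one. By a union bound, all the new averages have error below $\delta/2$ with probability tending to one, where $\delta=1/\log n$.

It remains to separate the two largest values. The normal hazard rate at $t$ is at most $1+|t|$. Hence, on the event $\max_{y\ne x}|\varphi_y|\le3\sqrt{\log n}$,

$$\mathrm P(M_x<\varphi_x\le M_x+\delta\mid\varphi_{-x})\le C\delta\sqrt{\log n}\;\mathrm P(\varphi_x>M_x\mid\varphi_{-x}).$$

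Take expectations and sum over $x$. Since $\mathrm P(\max_y|\varphi_y|>3\sqrt{\log n})\to0$, the gap exceeds $\delta$ with probability tending to one. □

For the rest of this section, Assumption 1 holds. Since $q\le\theta_{\max}/2$ and $\kappa\le4d\eta$, it implies

$$\eta\log(2+\kappa)\to0,\qquad q^2\log n\to0,\qquad d\to\infty.$$

**LEMMA EC.4 (Covariances).** *The following estimates hold uniformly over solutions.*

*(a) $K_{xx}=(W^2)_{xx}+O(q^2)$, $\ \sum_xK_{xy}^2=O(q^2)$, and $(WKW)_{xx}=O(q^2)$.*

*(b) $K_{xx'}=O(\theta_{\max}^2)$ if $x\ne x'$ have a common neighbor.*

*(c) $\max_{x\ne y}\Sigma_{xy}\to0$, and the operator norm of $\Sigma$ is $n^{o(1)}$.*

*(d) The fraction of $x$ with $|(W^2)_{xx}-v|>\varepsilon v$ is at most $2\exp(-c\varepsilon^2\kappa/\eta)$.*

*Proof.* Let $\widehat W=2\sum_l\theta_l\cos\xi_l$, with $\xi_l$ independent and uniform on $[-\pi,\pi]$. Comparison with paths on $\mathbb Z^d$ gives $(W^t)_{xy}\le\mathrm E|\widehat W|^t$. By Cauchy–Schwarz and symmetry,

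$$\sum_{t\ge4}t\,(W^t)_{xy}\le4\,\mathrm E\frac{\widehat W^4}{(1-|\widehat W|)^2}\le C\big(\mathrm E\widehat W^8\big)^{1/2}\big(\mathrm E(1-\widehat W)^{-4}\big)^{1/2}.$$

Hoeffding's inequality gives $\mathrm E\widehat W^8\le Cq^4$. For large $n$, choose $\pi_l\in[2\theta_l,1/9]$ summing to one. Then $1-\widehat W\ge\frac12\sum_l\pi_l(1-\cos\xi_l)$. The vector $(\pi_l)$ is a mixture of uniform distributions on nine-element sets. Jensen's inequality bounds $\mathrm E(1-\widehat W)^{-4}$ by a constant, because $|\xi|^{-8}$ is locally integrable in nine dimensions. The displayed sum is therefore $O(q^2)$.

Parts (a) and (b) follow, since the lattice is bipartite and distinct solutions have at most two common neighbors. For (c), every entry of $W^t$ with $t\ge1$ is at most $\theta_{\max}$. Also, $\|W\|\le\cos(\pi/(L+1))$, so $\|\Sigma\|\le CL^2=Cn^{2/d}$.

For uniform $x$, $(W^2)_{xx}$ has mean $v\ge q$ and is a sum of independent terms with ranges at most $\theta_l^2$. Hoeffding's inequality gives (d). □

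Let $\lambda=\Phi'(u)/\bar\Phi(u)=u+O(1/u)$. By continuity, choose $u\sim\sqrt{2\log n}$ with $n\bar\Phi(u)e^{\lambda^2v/2}=1$. Define

$$U_x=e^{\lambda h_x-\lambda^2K_{xx}/2},\qquad S(D)=\frac1n\sum_{x\in D}U_x .$$

**LEMMA EC.5 (Location of the Optimum).** *Let $D$ be a random set such that each event $\{x\in D\}$ is determined by $\varphi_{-x}$ and by randomness independent of $\varphi$. If $\mathrm E(S(D)-s_n)^+\to0$ for bounded constants $s_n\ge0$, then $\mathrm P(x^*\in D)\le s_n+o(1)$.*

*Proof.* Put $a_x=\exp(\lambda^2(K_{xx}-v)/2)$. If $L=2$, then $(W^2)_{xx}=v$ for every $x$. Otherwise, for uniform $x$, the variable $\lambda^2((W^2)_{xx}-v)$ is centered and sub-Gaussian with variance proxy at most $\lambda^4\sum_l\theta_l^4\le C\eta\kappa\to0$. In both cases, Lemma EC.4(a) gives $n^{-1}\sum_x|a_x-1|\to0$.

For fixed $t$, Mills' ratio and $q^2\log n\to0$ give, uniformly in $x$,

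$$\mathrm P(\varphi_x>u+t/\lambda)=(1+o(1))\,e^{-t}a_x/n .$$

By Lemma EC.4(c), the error in Lemma EC.1 is $n^{-1+o(1)}$. Thus $\mathrm P(M\le u+t/\lambda)\to\exp(-e^{-t})$, so $e^{-\lambda(M-u)}$ converges in law to a unit exponential.

Fix $A>0$ and put $b=u-A/\lambda$ and $Z=e^{-\lambda(M\vee b-u)}$. Then $Z\le e^A$ and $\mathrm EZ\le1+o(1)$. Conditioning on $\varphi_{-x}$ and the independent randomness,

$$\mathrm P(x^*\in D,\ M>b)=\mathrm E\sum_{x\in D}\bar\Phi(M_x\vee b-h_x).$$

The term $x=x^*$ contributes $o(1)$, because $\max_xh_x=O_P(\sqrt{q\log n})=o_P(b)$. For every other $x$ we have $M_x=M$. Log-concavity gives $\bar\Phi(u+t)\le\bar\Phi(u)e^{-\lambda t}$ for all real $t$, so that term is at most $Za_xU_x/n$. Since $\mathrm EU_x=1$,

$$\mathrm P(x^*\in D)\le e^{-e^A}+\mathrm E[Z\,S(D)]+o(1)\le e^{-e^A}+s_n+o(1).$$

Let $A\to\infty$. □

Define $\ell_t=\lambda Wm_t$ and $R_t(x)=\exp(\ell_t(x)-\langle\ell(x)\rangle_t/2)$. Then $R_0(x)=1$ and $R_\infty(x)=U_x$. By Lemma EC.2, each cross-variation $\langle\ell(x),\ell(x')\rangle$ is nondecreasing and ends at $\lambda^2K_{xx'}$. Doob's inequality gives $\mathrm E\sup_tR_t(x)^2\le4e^{\lambda^2K_{xx}}=n^{o(1)}$.

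**LEMMA EC.6 (Averaging).** *If the predictable processes $G(x)$ satisfy $\max_x\mathrm E\sup_tG_t(x)^2\le n^{o(1)}$, then $n^{-1}\sum_x\int G(x)\,d\ell(x)\to0$ in $L^2$.*

*Proof.* By the Itô isometry and monotonicity of the cross-variations, the second moment is at most $n^{-2+o(1)}\lambda^2\sum_{x,x'}K_{xx'}$. This is at most $n^{-1+o(1)}$ by Lemma EC.4(c). □

## EC.2. Proofs

### Proof of Theorem 1

Write $g=g(\kappa)$ and $\tau=T/n$. We may assume $\tau\le1/g$. Put $\Lambda=eg$ and $\nu=\lambda^2v\sim(1+\sigma^2)\kappa$. Then $\Lambda\le C\nu$, and $\log g$ is bounded away from zero. Let $\zeta_x$ be the earlier of $T$ and the first time $R(x)$ reaches $\Lambda$. Fix $\varepsilon\in(0,1)$.

*Step 1: almost no solution ever becomes unusually informative.* Define

$$J_y(t)=\lambda^2\sum_xW_{xy}^2\,R_{t\wedge\zeta_x}(x),\qquad J_y^*=\sup_tJ_y(t).$$

The process $J_y$ is a nonnegative martingale, and $J_y^*\le2\Lambda\nu$.

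Consider at most $j$ distinct neighbors of $y$. The product of their stopped $R$ processes is a stochastic exponential times the exponential of the sum of their pairwise cross-variations. By Lemma EC.4(b), its expectation is at most $e^{Cj^2\eta}$.

Now expand $J_y(T)^j$ and bound each repeated factor by $\Lambda$. Every weight $\lambda^2W_{xy}^2$ is at most $C\eta$. Summing over the $j$ indices one at a time gives

$$\mathrm EJ_y(T)^j\le e^{Cj^2\eta}\big(J_y(0)+Cj\Lambda\eta\big)^j .$$

Take $j=\lceil\log(\Lambda^2/\varepsilon)/\log(1+\varepsilon)\rceil$, so that $j\eta\to0$. Call $y$ *exceptional* if $J_y^*>(1+\varepsilon)^3\nu$. If $J_y(0)\le(1+\varepsilon)\nu$, Doob's inequality shows that for large $n$,

$$\mathrm P(y\text{ is exceptional})\le(1+\varepsilon)^{-j}\le\varepsilon/\Lambda^2 .$$

By Lemma EC.4(d), the other $y$ eventually form a fraction at most $\varepsilon/\Lambda^2$. The expected exceptional fraction is thus at most $2\varepsilon/\Lambda^2$.

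*Step 2: the total information is bounded by the budget.* Let

$$\Delta=\frac1n\sum_x\int_0^{\zeta_x}R_t(x)\,d\langle\ell(x)\rangle_t .$$

During step $i$, with $y=y_i$, Lemma EC.2(a) gives

$$d\langle\ell(x)\rangle_t\le\lambda^2(W_{xy}+K_{xy})^2\omega_i\,dt\le\lambda^2\big[(1+\varepsilon)W_{xy}^2+(1+\varepsilon^{-1})K_{xy}^2\big]\omega_i\,dt .$$

Therefore, by Lemma EC.4(a),

$$\Delta\le\frac1n\sum_y\Omega_y\big[(1+\varepsilon)J_y^*+C_\varepsilon\Lambda\lambda^2q^2\big].$$

The last term in the bracket is $o(\nu)$, because $\Lambda q\le Cq^2\log n\to0$. Lemma EC.2(b) gives $\Omega_y\le2$ and $\sum_y\Omega_y\le(1+o(1))T/(1+\sigma^2)$. Hence $\Delta$ is at most $(1+C\varepsilon)\kappa\tau$ plus $C\Lambda\nu$ times the exceptional fraction. By Step 1, for large $n$,

$$\mathrm E(\Delta-\kappa\tau)^+\le C\varepsilon\kappa/g.\tag{EC.1}$$

Itô's formula gives $df(R)=R\log R\,d\ell+\frac12R\,d\langle\ell\rangle$. Before $\zeta_x$ we have $|R\log R|\le\Lambda\log\Lambda$, so Lemma EC.6 yields

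$$\frac1n\sum_xf(R_{\zeta_x}(x))=\frac\Delta2+o_{L^1}(1).\tag{EC.2}$$

*Step 3: information bounds success.* Let $D^+=D\cup\{x:R_{\zeta_x}(x)=\Lambda\}$. Membership of $x$ in $D^+$ is known at time $\zeta_x$. Apply Lemma EC.6 with $G_t(x)=\mathbf 1\{x\in D^+,\,t>\zeta_x\}R_t(x)$ to obtain

$$S(D)\le S(D^+)=\frac1n\sum_{x\in D^+}R_{\zeta_x}(x)+o_{L^1}(1).$$

For all $t>0$ we have $f(t)\ge0$ and $t\log g\le f(t)+g-1$. Also, $\Lambda\log g\le f(\Lambda)$. Hence

$$\mathbf 1\{x\in D^+\}\,R_{\zeta_x}(x)\log g\le f(R_{\zeta_x}(x))+(g-1)\mathbf 1\{x\in D\}.$$

Average over $x$ and use (EC.1), (EC.2) and the identity $\kappa/2+g-1=g\log g$. This gives

$$\mathrm E(S(D)-g\tau)^+\le\frac{C\varepsilon\kappa}{g\log g}+o(1)\le C\varepsilon+o(1).$$

Since $\varepsilon$ is arbitrary, the left side tends to zero. A policy's run up to its first request for $x$ does not use $\varphi_x$. Lemma EC.5 therefore applies and completes the proof. □

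### Proof of Theorem 2

In part (b), fix $\varepsilon\in(0,1-p)$ and take

$$a=(2+\varepsilon)\frac{\log\kappa}\kappa,\qquad z=\sqrt{2\log\kappa},\qquad H=\Big\{x:\sum_lx_l\le t_n\Big\}.$$

By the Berry–Esseen theorem, each level of $\sum_lx_l$ contains a fraction $O(d^{-1/2})$ of $\mathcal X$, uniformly in $L$. Choose $t_n$ so that $|H|/n\to p+\varepsilon$. In both parts, all but $o(n)$ members of $H$ have all their neighbors in $H$.

Let $x$ be uniform in $H$, and put $s_x=\sum_{y\in D_0}W_{xy}^2$. Given $x$, the variance of $s_x$ is at most $2a\theta_{\max}^2v$. Since $\theta_{\max}^2/(av)\le C\eta/(a\kappa)\to0$, Lemma EC.4(d) and Chebyshev's inequality give $s_x=(1+o_P(1))av$.

Given $D_0$, the numerator of $Z_x$ has variance

$$(1+\sigma^2)s_x+\sum_{y,y'\in D_0}W_{xy}K_{yy'}W_{y'x}.$$

The last sum is nonnegative and has mean at most $a(WKW)_{xx}=o(av)$. The covariance of the numerator with $\lambda h_x$ is at least $\lambda s_x$. Consequently,

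$$\mu_x:=\operatorname{Cov}(Z_x,\lambda h_x\mid D_0)\ge(1-o_P(1))\sqrt{a\kappa}.$$

Weighting by $U_x$ shifts the mean of $Z_x$ by $\mu_x$. Thus, when $s_x>0$,

$$\mathrm E[U_x\mathbf 1\{Z_x<z\}\mid D_0]=\Phi(z-\mu_x).\tag{EC.3}$$

Let $D$ be the set simulated in Steps 1–3. The score $Z_x$ does not involve $\varphi_x$, so Lemma EC.5 can be applied to $\mathcal X\setminus D$.

(a) Condition on $D_0$ and discard the $o_P(n)$ solutions with $s_x<av/2$. The remaining vectors $(Z_x,\lambda h_x)$ are jointly Gaussian with bounded variances. Together they are a linear image of $\varphi$ and the noise under a map of norm $O(\lambda)$. Their cross-covariances are nonnegative, and by Lemma EC.4(c) the average over pairs tends to zero.

It follows that the vectors at two uniformly chosen solutions are asymptotically independent. The variables $\mathbf 1\{Z_x\ge z\}$ and $U_x\mathbf 1\{Z_x<z\}$ are almost surely continuous functions of these vectors and have bounded fourth moments. Their averages therefore have conditional variance tending to zero. Using (EC.3),

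$$|D|/n=a+(1-a)\bar\Phi(z)+o_P(1),\qquad \mathrm E\big(S(\mathcal X\setminus D)-(1-a)\Phi(z-\sqrt{a\kappa})\big)^+\to0 .$$

Lemmas EC.5 and EC.3 give the claim.

(b) Here $z-\mu_x\to-\infty$ in probability, so $\mathrm ES(H\setminus D)\to0$. Lemma EC.6, with $G_t(x)=\mathbf 1\{x\notin H\}R_t(x)$, gives $S(\mathcal X\setminus H)\to1-p-\varepsilon$ in $L^2$. By Lemmas EC.5 and EC.3, the algorithm succeeds with probability at least $p+\varepsilon-o(1)$.

Step 1 costs $(p+\varepsilon+o_P(1))an$. Step 3 has expected cost at most $n\bar\Phi(z)\le n/\kappa=o(an)$. Step 4 costs $o_P(an)$. Capping the budget at $(p+2\varepsilon)an$ therefore loses only $o(1)$ in success probability. Let $\varepsilon\to0$. □

### Proof of Theorem 3

All estimates in this proof are uniform in $\theta$. The rows of $W$ sum to less than $1/2$. Hence $\|\Sigma\|\le2$, $\gamma:=\Sigma_{00}\in[1,2]$, $\sum_zr(z)\le2$, and $r(z)\le1/2$ for $z\ne0$. In particular, $\Psi(t)\le\sum_z\sqrt t\,r(z)\le2\sqrt t$.

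Put $\psi=\varphi/\sqrt\gamma$. For a constant $A$, redefine $u$ by $n\bar\Phi(u)=A$, so that $u^2\asymp d$. The error in Lemma EC.1 is at most $n^{-1/3+o(1)}$, and therefore

$$\mathrm P(\max_x\psi_x<u)=e^{-A}+o(1).\tag{EC.4}$$

*Upper bound on the saving.* We may give the policy exact observations, since it can add noise itself. Let $m$ now denote the posterior mean of $\psi$. Put $V_t(x)=\langle m(x)\rangle_t$ and $R_t(x)=\exp(um_t(x)-u^2V_t(x)/2)$.

Let $\zeta$ be a stopping time with $V_\zeta(x)\le1/2$. Tilt the conditional law in Lemma EC.2(c) by $e^{u\psi_x}$, and bound the tilted density by its maximum. This gives

$$\mathrm P(\psi_x\ge u\mid\mathcal F_\zeta)\le\frac{R_\zeta(x)\,e^{-u^2/2}}{u\sqrt{2\pi(1-V_\zeta(x))}}\le\frac{CA}nR_\zeta(x).\tag{EC.5}$$

Let $\zeta_x$ be the first time that $V(x)=u^{-2}$. Then $\mathrm ER_{\zeta_x}(x)^2\le e$, and every $x\in D$ has $\zeta_x\le T$. Lemma EC.2 gives $V_T(x)\le\sum_{y\in D}r(x-y)^2$, so

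$$\#\{x:\zeta_x\le T\}\le\sum_x\min\{1,u^2V_T(x)\}\le T\,\Psi(u^2).$$

By (EC.4), (EC.5) and Cauchy–Schwarz,

$$\mathrm P(x^*\in D)\le e^{-A}+CA\sqrt{T\,\Psi(u^2)/n}+o(1).$$

Choose $A$ with $e^{-A}\le p/2$, and use $\Psi(u^2)\le C\Psi(d)$.

*Lower bound on the saving.* Put $b=\log(e\Psi(d))$ and $\Psi_0=\Psi(d/b)$. For a large constant $N$, run Algorithm 1 with $H=\mathcal X$, $a=N/\Psi_0$ and $z=\sqrt{2b}$, using the weights $r(x-y)$ in place of $W_{xy}$. If $a\ge1$, simulate every solution once and apply Lemma EC.3 instead.

Let $s_x=\sum_{y\in D_0}r(x-y)^2$. Given $D_0$, the squared correlation of $Z_x$ with $\psi_x$ is at least $s_x/(2+\sigma^2)$. The sum $\sum_{y\in D_0}\min\{1,(d/b)r(x-y)^2\}$ has mean $N$ and variance at most $N$. Thus $s_x\ge Nb/(2d)$ with probability at least $1-4/N$.

On that event, given any value $\psi_x\ge u$, the score has mean at least $c\sqrt{Nb}$ and variance at most one. For large $N$, the probability that some $x$ with $\psi_x\ge u$ is not simulated is therefore at most

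$$A\big[4/N+\Phi(\sqrt{2b}-c\sqrt{Nb})\big].$$

Choose $A$ and then $N$ large. By (EC.4) and Lemma EC.3, the failure probability is below $(1-p)/2$ for large $d$.

Steps 1–3 have expected cost at most $n(a+e^{-b})\le(N+1)n/\Psi_0$. Step 4 is negligible, because $\Psi_0\le2\sqrt d$. By Markov's inequality, a budget cap of $Cn/\Psi_0$ keeps the success probability above $p$. □

### Proof of Theorem 4

The correlation $r(z)$ vanishes unless $z$ is supported on the first $k$ coordinates. For such $z$ with Hamming weight $j$, counting shortest paths and using symmetry give

$$\tfrac12\,j!\,(s/k)^j\le r(z)\le2s^j\Big/\binom kj .$$

For $1\le t\le d$, all weights beyond a fixed $j_0>1/\beta$ together contribute $o(1)$ to $\Psi(t)$. Hence

$$\Psi(t)\asymp\max_{j\ge0}\min\{k^j,\;t/k^j\}.$$

Theorem 3 now gives every assertion except the upper bound for $1/(2m)<\beta<1/(2m-1)$, which we prove next.

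Put $\chi=d/k^m$. Choose $\delta>0$ so that, for large $d$, both $k^{m-1}\le\chi d^{-4\delta}$ and $d/k^{2m}\le d^{-4\delta}$. Set $\Lambda=d^\delta$. We keep the exact observations and the notation of the upper bound in the preceding proof.

Call $x$ *near* $y$ if $x-y$ is supported on the first $k$ coordinates and has weight below $m$. Each $y$ has at most $Ck^{m-1}$ near solutions. Let $r'(z)=r(z)\mathbf 1\{|z|\ge m\}$, so that $r'\le Ck^{-m}$.

Entrywise, $r'$ is bounded by a row of $W^m\Sigma$. The eigenvalues of $W$ are the sums $\sum_l\pm\theta_l$, so Khintchine's inequality gives

$$\|r'*r'\|_2^2\le(W^{4m}\Sigma^4)_{00}\le16\,(W^{4m})_{00}\le Ck^{-2m}.\tag{EC.6}$$

Let $\zeta_x$ be the earliest of three times: $T$, the time $R(x)$ reaches $\Lambda$, and the start of the first replication near $x$. Then $V_{\zeta_x}(x)\le\|r'\|_2^2\le Ck^{-m}\le1/2$. Define the martingale

$$J_y(t)=u^2\sum_xr'(x-y)^2R_{t\wedge\zeta_x}(x).$$

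It satisfies $J_y(0)\le C\chi$ and $J_y^*:=\sup_tJ_y(t)\le C\Lambda\chi$.

During a replication at $y_i$, Lemma EC.2(a) bounds the diffusion coefficient of $J_y$ by

$$C\Lambda u^3k^{-m}\,(r'*r')(y-y_i)\sqrt{\omega_i/\gamma}.$$

By Lemma EC.2(b) and (EC.6),

$$\langle J_y\rangle_T\le C\Lambda^2d^3k^{-4m}\le C\chi^2d^{-2\delta}.$$

The exponential martingale inequality gives $\mathrm P(J_y^*>J_y(0)+\chi)\le\exp(-cd^{2\delta})$. Itô's formula then yields

$$\mathrm E\sum_xf(R_{\zeta_x}(x))\le\frac12\,\mathrm E\sum_{y\in D}J_y^*\le C\chi T+o(n).$$

Call $x$ *flagged* if it is stopped by reaching $\Lambda$ or by a near replication. This event is known at time $\zeta_x$, and every $x\in D$ is flagged. Since $f(\Lambda)\ge\frac12\Lambda\log\Lambda$ for large $d$,

$$R_{\zeta_x}(x)\,\mathbf 1\{x\text{ is flagged}\}\le\Lambda\,\mathbf 1\{x\text{ is near some }y\in D\}+\frac{2f(R_{\zeta_x}(x))}{\log\Lambda}.$$

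Summing over $x$ and using (EC.4) and (EC.5),

$$\mathrm P(x^*\in D)\le e^{-A}+\frac{CAT}n\Big(\Lambda k^{m-1}+\frac\chi{\log d}\Big)+o(1).$$

Finally, $\Lambda k^{m-1}\le\chi d^{-3\delta}=o(\chi/\log d)$. Taking $e^{-A}\le p/2$ gives $\Gamma(p)\le C\chi/\log d=Cd/(k^m\log d)$. □
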